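\documentclass[aps,pra,twocolumn,floatfix,10pt]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\begin{document}

\title{An Elementary Proof of the Encoding Capacity Formula\\
for a Linear Optical Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Smith, Uskov, and Kaplan for the
encoding capacity of a lossless linear optical channel. This capacity is the
largest von Neumann entropy a sender can produce by acting on her share of a
freely chosen pure $N$-photon state. Our encoder alternates random phase shifts
with one fixed balanced splitter. The phases reduce the problem to a classical
shuffle of photon occupation patterns, and the multinomial theorem shows that
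the shuffle mixes. No representation theory or integration over the unitary
group is needed. The proof covers all numbers of photons and modes, and shows
that the capacity is attained exactly with a finite alphabet.
\end{abstract}

\maketitle

\section{Introduction}

Dense coding uses shared entanglement to increase the classical information
carried by a quantum system~\cite{Bennett}. The standard protocols let the
sender apply any unitary to her share, but most multiphoton unitaries cannot be
built from beam splitters and phase shifters. Smith, Uskov, and
Kaplan~\cite{SUK} asked how much information a sender with only these
components can encode. They proved an upper bound, observed numerically that
linear optics reaches it, and so arrived at a general capacity formula. In this
paper, we prove that formula by elementary means.

Alice and Bob share a pure state $\ket{\psi}$ of $N$ photons. Alice holds
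$M_A\ge1$ modes and Bob holds $M_B\ge1$. We write Fock states as
$\ket{\mm,\bb}$, where the \textit{patterns} $\mm$ and $\bb$ list the
occupation numbers of Alice's and Bob's modes, and $|\mm|=\sum_j m_j$. There are
\begin{equation}
g(n,m)=\binom{n+m-1}{n}
\end{equation}
patterns of $n$ photons in $m$ modes. An \textit{interferometer} on Alice's
modes is a substitution
\begin{equation}
\hat a_i^\dagger\rightarrow\sum_{j=1}^{M_A}u_{ij}\,\hat a_j^\dagger
\label{linear}
\end{equation}
with $U=(u_{ij})$ unitary. It induces a unitary $\hat U$ on Fock space that
conserves her photon number, and a sequence of interferometers is again an
interferometer.

Alice draws a symbol $x$ from a finite alphabet with probability $p_x$,
prepares $\ket{\psi_x}=\hat U_x\ket{\psi}$, and sends her modes to Bob without
loss. The average state is
\begin{equation}
\rho=\sum_x p_x\proj{\psi_x}\,.
\label{rho}
\end{equation}
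As in Ref.~\cite{SUK}, the \textit{encoding capacity} $C$ is the supremum of
the von Neumann entropy $S(\rho)$ over $\ket{\psi}$ and all such encodings. We
let $d_S$ be the largest dimension, over $\ket{\psi}$, of the span of the
states Alice can prepare. With the abbreviations
\begin{equation}
g_n=g(n,M_A),\qquad r_n=\min\bigl(g_n,\,g(N-n,M_B)\bigr),
\end{equation}
the theorem to be proved is
\begin{equation}
C=\log_2 d_S=\log_2 D,\qquad D=\sum_{n=0}^{N}g_n r_n\,.
\label{main}
\end{equation}
We also show that \textit{the supremum is attained with at most $D^2$ symbols,
and that no operations conserving Alice's photon number, even non-linear or
non-deterministic ones, can exceed it}.

The shortest route to Eq.~(\ref{main}) that we know of in the literature
combines several results of group theory. The $n$-photon spaces carry
inequivalent irreducible representations of $U(M_A)$~\cite{Aniello,Saied}.
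Schur's lemma then evaluates the average of $\hat U\proj{\psi}\hat U^\dagger$
over the Haar measure, and the entropy of this average is the capacity for the
given $\ket{\psi}$~\cite{Korzekwa,HayashiWang,Takagi}. The best $\ket{\psi}$ is
the one known from the estimation of group transformations~\cite{Chiribella}.
Finally, Carath\'eodory's theorem~\cite{Caratheodory} replaces the integral by
a finite sum. We use an initial state of the same form and keep the last step,
but dispense with all of the group theory. In its place we use one optical
fact: photons that enter a balanced splitter through a single port can leave it
in any pattern. Sections~\ref{upper} and~\ref{lower} contain the whole proof
and invoke none of the results just cited.

\section{The Upper Bound on Encoding Capacity}
\label{upper}

We begin with the dimension count of Ref.~\cite{SUK}. Expand
$\ket{\psi}=\sum_\mm\ket{\mm}\ket{\phi_\mm}$. The $g_n$ vectors
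$\ket{\phi_\mm}$ with $|\mm|=n$ lie in Bob's $(N-n)$-photon space, so their
span $\mathcal R_n$ has dimension at most $r_n$. If $\mathcal H^{A,n}$ is
Alice's $n$-photon space, then $\ket{\psi}$ lies in
\begin{equation}
\mathcal K=\bigoplus_{n=0}^{N}\mathcal H^{A,n}\otimes\mathcal R_n\,,
\qquad \dim\mathcal K\le D\,.
\label{K}
\end{equation}
Every operator on Alice's modes that conserves her photon number maps
$\mathcal K$ into itself. This includes the Kraus operators of a non-linear or
non-deterministic device that conserves that number. All signal states are
therefore supported on $\mathcal K$, and
\begin{equation}
S(\rho)\le\log_2 D\,,\qquad d_S\le D\,.
\label{bound}
\end{equation}

\section{Reaching the Bound with Linear Optics}
\label{lower}

For each $n$, choose a set $B_n$ of $r_n$ patterns of $N-n$ photons in Bob's
modes. Pair them one-to-one with $r_n$ patterns of $n$ photons in Alice's
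modes, and call the partner of $\bb$ by the name $\mm(\bb)$. We take
\begin{equation}
\ket{\psi}=\sum_{n=0}^{N}\sqrt{\frac{g_n}{D}}\sum_{\bb\in B_n}
\ket{\mm(\bb),\bb}\,,
\label{state}
\end{equation}
which is normalized by the definition of $D$. For this state, $\mathcal K$ is
spanned by the $D$ Fock states $\ket{\mm,\bb}$ with $|\mm|=n$ and $\bb\in B_n$
for some $n$. Let $\Pi$ be the projector onto $\mathcal K$. Our goal is
$\rho=\Pi/D$.

Alice uses two components. The first is a layer of \textit{random phases},
which multiplies each $\hat a_j^\dagger$ by an independent, uniformly chosen
$(N+1)$th root of unity $z_j$. This multiplies $\ket{\mm}\bra{\kk}$ by
$\prod_j z_j^{m_j-k_j}$. Since $|m_j-k_j|\le N$, the factor averages to zero
unless $\mm=\kk$. On average, then, the layer erases all coherence between
Alice's patterns.

The second is a fixed \textit{splitter} $F$, which may be any interferometer
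taking $\hat a_1^\dagger$ to $M_A^{-1/2}\sum_j\hat a_j^\dagger$, e.g.\ the
discrete Fourier transform. The splitter followed by random phases acts on
average as
\begin{equation}
\proj{\kk}\rightarrow\sum_\mm T_{\mm\kk}\proj{\mm},\quad
T_{\mm\kk}=|\bra{\mm}\hat F\ket{\kk}|^2 .
\label{T}
\end{equation}
Restrict $T$ to patterns of $n$ photons. Its rows and columns sum to one,
because $\hat F$ is unitary on $\mathcal H^{A,n}$. For the input
$\ee=(n,0,\ldots,0)$, the multinomial expansion of
$(\sum_j\hat a_j^\dagger)^n$ gives
\begin{equation}
T_{\mm\ee}=\frac{n!}{m_1!\cdots m_{M_A}!}\,M_A^{-n}\ \ge\ M_A^{-N}
\equiv\epsilon
\label{multinomial}
\end{equation}
for every $\mm$. Hence, for any real vector $v$, we can write
\begin{equation}
(Tv)_\mm=\epsilon\,v_\ee+\sum_\kk\,(T_{\mm\kk}-\epsilon\,\delta_{\kk\ee})\,v_\kk\,.
\label{contract}
\end{equation}
The first term does not depend on $\mm$, and the coefficients in the second are
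non-negative and add up to $1-\epsilon$. Thus $T$ shrinks the spread
$\max v-\min v$ to at most $1-\epsilon$ times its previous value. It also
preserves the mean of the entries of $v$, since its columns sum to one.

Now let Alice apply random phases to the state~(\ref{state}), followed by $t$
rounds of splitter and fresh random phases. Her symbol $x$ is the list of all
the phases used, so the average state $\rho_t$ has the form~(\ref{rho}). The
partners $\mm(\bb)$ are distinct, so the first layer makes the average state
diagonal in the Fock basis. By Eq.~(\ref{T}) it stays diagonal:
\begin{equation}
\rho_t=\sum_{n=0}^N\sum_{\bb\in B_n}\sum_{|\mm|=n}P_t(\mm,\bb)\,
\proj{\mm,\bb}\,.
\end{equation}
Fix $\bb\in B_n$. The vector $P_0(\cdot,\bb)$ has $g_n$ entries, of which one
is $g_n/D$ and the rest vanish. Its mean is $1/D$ and its spread is at most
$g_n/D$. Each round multiplies it by $T$, so
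\begin{equation}
\Bigl|P_t(\mm,\bb)-\frac1D\Bigr|\le\frac{g_n}{D}\,(1-\epsilon)^t .
\label{rate}
\end{equation}
Therefore $\rho_t\rightarrow\Pi/D$, a state of rank $D$ and entropy
$\log_2 D$. In particular, $\rho_t$ has rank $D$ for large $t$. Together with
Eq.~(\ref{bound}), this proves Eq.~(\ref{main}).

It remains to attain the limit with a finite alphabet, which we do by
Carath\'eodory's argument. The Hermitian operators on $\mathcal K$ form a real
space of dimension $D^2$. If an encoding has more than $D^2$ symbols, there is
thus a non-trivial real relation $\sum_x c_x\proj{\psi_x}=0$, and its trace
gives $\sum_x c_x=0$. Replace $p_x$ by $p_x-sc_x$, where
$s=\min_{c_x>0}p_x/c_x$. The new weights are probabilities, they give the same
$\rho$, and one of them is zero. By repetition, each $\rho_t$ is produced by a
list $(p_x,U_x)_{x=1}^{D^2}$, with zero weights allowed. Such lists form a
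compact set on which $\rho$ is continuous. The limit of a convergent
subsequence is an encoding with
\begin{equation}
\rho=\Pi/D\,,\qquad S(\rho)=\log_2 D\,,
\end{equation}
and the proof is complete. (The convention $U_1=I$ of Ref.~\cite{SUK} is
restored by taking $\hat U_1\ket{\psi}$ as the initial state.)

\section{Explicit Encoding Protocols}

Before the last step, the construction is fully explicit and its symbols are
equally likely. No eigenvalue of $\rho_t$ exceeds $[1+g_N(1-\epsilon)^t]/D$, by
Eq.~(\ref{rate}) and $g_n\le g_N$. For any device, $t\ge1$ rounds therefore
give
\begin{equation}
S(\rho_t)\ge\log_2 D-\log_2\!\left[1+g_N\bigl(1-M_A^{-N}\bigr)^t\right].
\label{explicit}
\end{equation}

For $M_A=2$ and $N\le3$, two rounds suffice to reach the capacity exactly. Take
$F$ to be a 50:50 beam splitter. For $n=0$ and $n=1$, every entry of $T$ equals
$1/g_n$. For $n=2$ and $n=3$, respectively,
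\begin{equation}
T=\frac14\begin{pmatrix}1&2&1\\2&0&2\\1&2&1\end{pmatrix},\quad
T=\frac18\begin{pmatrix}1&3&3&1\\3&1&1&3\\3&1&1&3\\1&3&3&1\end{pmatrix}.
\end{equation}
In all four cases, every entry of $(T+2T^2)/3$ equals $1/g_n$. If Alice applies
one round with probability $1/3$ and two rounds with probability $2/3$, she
produces
\begin{equation}
\tfrac13\rho_1+\tfrac23\rho_2=\Pi/D\,.
\end{equation}
This covers two of the devices optimized numerically in Ref.~\cite{SUK}, namely
$(N,M_A,M_B)=(2,2,2)$ with $D=8$ and $(3,2,3)$ with $D=18$, although our
alphabets are larger than the ones found there.

\section{Discussion}

The work in the group-theoretic proof lies in establishing irreducibility and
evaluating the Haar average. Irreducibility is usually derived from
highest-weight theory or from the Lie algebra of the operators
$\hat a_i^\dagger\hat a_j$~\cite{Saied}, and the average from Schur's lemma or
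Weingarten calculus~\cite{Makarovskiy}. Here all of this is replaced by
Eqs.~(\ref{multinomial}) and~(\ref{contract}). The simplification is possible
because every $\rho_t$ is diagonal in one fixed basis, so that we only have to
follow a list of probabilities, and only one column of $T$ has to be computed.

The individual tools are not new. Equation~(\ref{contract}) is the classical
contraction argument of Markov and Doeblin~\cite{Seneta}. Random phases are a
familiar way to turn unitary dynamics into a classical random
walk~\cite{Kosik}. Nakata \textit{et al.}~\cite{Nakata} alternate random phases
in two complementary bases to approximate unitary designs on qubits. The
closest optical construction we know is that of Grinshtein, Dyakonov, and
Straupe~\cite{Grinshtein}. They interleave phase layers with a fixed Fourier
interferometer, obtain an exact design for one photon, and treat two photons
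numerically. Our contribution is to notice that the single
column~(\ref{multinomial}) controls such a circuit at every photon number, and
that this is enough to prove the capacity formula.

Like Ref.~\cite{SUK}, we have dealt only with encoding. Every rate below
$S(\rho)$ can be achieved if Bob may perform arbitrary joint measurements on
long code words~\cite{Hausladen}, but we make no claim about a linear optical
receiver or about preparing the state~(\ref{state}). Neither the alphabet size
$D^2$ nor the convergence rate in Eq.~(\ref{explicit}) is claimed to be
optimal.

\section{Conclusion}

We have proved the capacity formula~(\ref{main}) for a lossless channel with
any number of photons and any division of the modes between Alice and Bob. A
dimension count gives the upper bound. Random phases and one balanced splitter
approach that bound by shuffling Alice's occupation patterns, and a compactness
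argument attains it with at most $D^2$ interferometers.

\begin{thebibliography}{99}

\bibitem{Bennett} C. H. Bennett and S. J. Wiesner, Phys. Rev. Lett.
\textbf{69}, 2881 (1992).

\bibitem{SUK} J. A. Smith, D. B. Uskov, and L. Kaplan, arXiv:1506.07139 (2015).
The capacity formula is their Eq.~(14).

\bibitem{Aniello} P. Aniello, C. Lupo, M. Napolitano, and M. G. A. Paris,
arXiv:quant-ph/0606002 (2006).

\bibitem{Saied} J. Saied, J. Marshall, N. Anand, S. Grabbe, and E. G. Rieffel,
arXiv:2403.02515 (2024), Appendix~B.

\bibitem{Korzekwa} K. Korzekwa, Z. Pucha{\l}a, M. Tomamichel, and
K. \.Zyczkowski, arXiv:1911.12373 (2019).

\bibitem{HayashiWang} M. Hayashi and K. Wang, arXiv:2109.12518 (2021).

\bibitem{Takagi} R. Takagi and M. Hayashi, arXiv:2306.11237 (2023), Eqs.~(2)
and (11)--(14).

\bibitem{Chiribella} G. Chiribella, G. M. D'Ariano, P. Perinotti, and
M. F. Sacchi, arXiv:quant-ph/0403083 (2004); arXiv:quant-ph/0507007 (2005).

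\bibitem{Caratheodory} C. Carath\'eodory, Rend. Circ. Mat. Palermo \textbf{32},
193 (1911).

\bibitem{Makarovskiy} A. Makarovskiy \textit{et al.}, arXiv:2607.21544 (2026),
Appendix~C.

\bibitem{Seneta} E. Seneta, \textit{Non-negative Matrices and Markov Chains},
2nd ed. (Springer, New York, 1981).

\bibitem{Kosik} J. Ko\v{s}\'{\i}k, V. Bu\v{z}ek, and M. Hillery,
arXiv:quant-ph/0607092 (2006).

\bibitem{Nakata} Y. Nakata, C. Hirche, C. Morgan, and A. Winter,
arXiv:1502.07514 (2015).

\bibitem{Grinshtein} R. A. Grinshtein, I. V. Dyakonov, and S. S. Straupe,
arXiv:2610.12646 (2026).

\bibitem{Hausladen} P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and
W. K. Wootters, Phys. Rev. A \textbf{54}, 1869 (1996).

\end{thebibliography}
\end{document}
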